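# On the optimal order of the Rosenthal type inequality for widely orthant-dependent random variables and an application to complete convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study the inequality
$$E\Big|\sum X_i\Big|^p\le A\sum E|X_i|^p+B\Big(\sum EX_i^2\Big)^{p/2},\qquad p>2,$$
for mean zero widely orthant-dependent (WOD) random variables with dominating coefficient $g$. Wang et al. (2014) proved it with $A$ free of $g$ and $B$ proportional to $g$. For all $A\ge1$ and $g\ge8$, we determine the least $B$ valid for any number of summands, up to a factor depending only on $p$. The optimal power of $g$ is a step function of $A$: it equals $(p-2)/(2m)$ when $m^{p-1}<A<(m+1)^{p-1}$, $m=1,2,\ldots$. At the jump points with $2\le m<p-2$, it lies strictly between the two adjacent steps. On the open steps with $m\ge p-2$, we also find the exact leading constant as $g\to\infty$. As an application, we characterize the functions of $g$ that can replace $g$ in a complete convergence theorem for WOD arrays.

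**Keywords** Widely orthant-dependent random variables · Rosenthal type inequality · Dominating coefficient · Lower bound · Complete convergence

**Mathematics Subject Classification** 60E15 · 60F15

## 1 Introduction

Moment inequalities are the usual means of carrying limit theorems from independent to dependent random variables, and their constants record the price of dependence. We study this price for the following structure, due to Wang et al. (2013).

**Definition 1.1** Let $g\ge1$. Random variables $X_1,\ldots,X_n$ are widely orthant dependent with dominating coefficient $g$ ($g$-WOD, in short) if, for all real $x_1,\ldots,x_n$,
$$P\Big(\bigcap_{i}\{X_i>x_i\}\Big)\le g\prod_{i}P(X_i>x_i),\qquad P\Big(\bigcap_{i}\{X_i\le x_i\}\Big)\le g\prod_{i}P(X_i\le x_i).$$
A sequence is WOD with coefficients $g(n)$ if its first $n$ terms are $g(n)$-WOD for each $n$. An array is row-wise WOD if each row has this property.

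The case $g(n)=1$ is negative orthant dependence, which includes independence and negative association. Bounded coefficients give the extended negative dependence of Liu (2009). Rosenthal type inequalities for these two classes were obtained by Asadian et al. (2006) and Shen (2011).

Write $S_n=\sum_{i=1}^nX_i$ and $M_{t,n}=\sum_{i=1}^nE|X_i|^t$. For mean zero $g$-WOD variables and $p\ge2$, Wang et al. (2014, Corollary 2.3) showed that
$$E|S_n|^p\le C_1(p)M_{p,n}+C_2(p)\,g\,M_{2,n}^{p/2}.\tag{1}$$
Their proof gives $C_1(p)=r^p$ for any $r>p/2$, so the first coefficient does not involve $g$. Later limit theorems allow coefficients of polynomial growth; see Lita da Silva (2019), Yi et al. (2020) and Chen and Sung (2021). It is routine to lower the power of $g$ in (1) by enlarging the first coefficient (Remark 2.1). We know of no earlier result that determines how far it can be lowered for a given first coefficient.

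For independent variables, the constants in the inequality of Rosenthal (1970), and the balance between its two terms, were studied by Pinelis and Utev (1984), Johnson et al. (1985) and Pinelis (2015), among others.

Our aim is to determine this balance for WOD variables. Fix $p>2$. Let $B_p(A,g)$ be the least $B\in[0,\infty]$ such that
$$E|S_n|^p\le AM_{p,n}+BM_{2,n}^{p/2}\tag{2}$$
for all $n$ and all mean zero $g$-WOD families with finite $p$th moments. It is convex and nonincreasing in $A$, being a supremum of nonincreasing affine functions, and it is nondecreasing in $g$. Taking $n=1$ shows that it is infinite for $A<1$.

Theorem 3.1 gives $B_p(A,g)$ up to a factor depending only on $p$, for all $A\ge1$ and $g\ge8$. For fixed $A$, the exponent of $g$ forms a staircase. For $p=6$ it begins as follows, where $\infty$ means that no finite $B$ exists.

| $A$ | $1$ | $(1,32)$ | $32$ | $(32,243)$ | $243$ | $(243,1024)$ | $[1024,3125)$ |
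|---|---|---|---|---|---|---|---|
| exponent | $\infty$ | $2$ | $3/2$ | $1$ | $3/4$ | $2/3$ | $1/2$ |

Theorem 3.2 shows that, for integers $m\ge p-2$ and fixed $m^{p-1}<A<(m+1)^{p-1}$,
$$B_p(A,g)\sim\big((m+1)^{p-1}-A\big)\,(g/m!)^{(p-2)/(2m)}\qquad(g\to\infty).$$
Corollary 3.2 identifies all possible values of $C_1(p)$ in (1).

Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise they depend only on $p$, as do the constants in $\asymp$. We put $L=\ln g$ and
$$\theta_m=\frac{p-2}{2m}\quad(m\ge1),\qquad \kappa_m=\max\Big\{\theta_m,\frac{p-3}{2m-2}\Big\},\quad \tau_m=g^{-1/(2m-2)}\quad(m\ge2).$$
Let $\tau_1=0$. Let $\kappa_1=\theta_1$ if $p\le3$ and $\kappa_1=\infty$ otherwise. For $A=(m+\alpha)^{p-1}$, with $m\ge1$ an integer and $0\le\alpha<1$, define
$$\Lambda(A)=\begin{cases}(\alpha+\tau_m)^{1-2\theta_m},&m<p-2,\\ 1,&m\ge p-2.\end{cases}$$
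A negative power of zero is $\infty$. For $g>1$, direct calculation gives
$$\Lambda(A)\ge c,\qquad \Lambda(m^{p-1})g^{\theta_m}=g^{\kappa_m},\qquad \kappa_{m+1}<\theta_m.\tag{3}$$

Section 2 contains the upper estimates. Section 3 gives the examples and the main theorems, and Section 4 treats complete convergence.

## 2 Moment inequalities for WOD random variables

We start from a property due to Wang et al. (2013); see also Lemma 2.1 of Wang et al. (2014).

**Lemma 2.1** *If $X_1,\ldots,X_n$ are $g$-WOD, then so are $-X_1,\ldots,-X_n$. Moreover, $E\prod f_i(X_i)\le g\prod Ef_i(X_i)$ for nonnegative nondecreasing functions $f_i$.*

In this section the $X_i$ are $g$-WOD with mean zero and finite $p$th moments, and they are normalized by $M_{2,n}=1$. Let $Y_1\ge Y_2\ge\cdots$ be the ordered values of $X_1^+,\ldots,X_n^+$, followed by zeros. Put
$$U=\sum_iY_i^p,\quad T_k=\sum_{i\le k}Y_i,\quad R_k=(S_n-T_k)^+,\quad Q_k=\frac1k\sum_{i\le k}Y_i^2,\quad \Pi_k=\prod_{i\le k}Y_i.$$
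Let $\sigma_\pm^2=\sum_iE(X_i^\pm)^2$ and $N(x)=\sum_iP(X_i>x)$ for $x>0$. Then
$$N(x)\le x^{-2},\qquad \int_0^\infty2xN(x)\,dx\le1,\qquad \int_0^\infty px^{p-1}N(x)\,dx=EU.$$
If $E(S_n^+)^p\le A\,EU+B$ for all such families, then changing signs and adding gives $B_p(A,g)\le2B$.

The next lemma combines the exponential bound of Bennett (1962) and the truncation of Fuk and Nagaev (1971) with removal of the largest summands.

**Lemma 2.2** *Let $k\ge1$ and $x>0$.*

(i) $P(Y_k>x)\le\min\{N(x),\,gN(x)^k/k!\}$.

(ii) $E[R_kI(Y_k>x)]\le4\sqrt g\,x^{1-k}N(x)$.

(iii) *For $K\ge q\ge1$, and also when $k=0$,*
$$ER_k^q\le K^qEY_{k+1}^q+2(eKg^{1/K})^{q/2}.$$
*If $k\ge q\ge1$, then $ER_k^q\le4(ekg^{1/k})^{q/2}$.*

(iv) *For $0<\theta\le1$,*
$$E[Q_k^{1-\theta}\Pi_k^{2\theta}]\le k^{-1}\big(g/(k-1)!\big)^\theta\sigma_+^{2+2(k-1)\theta}.$$

(v) *If $0<r\le p\le2k$, then $EY_k^r\le Ck^{-r/2}g^{(r-2)^+/(2k-2)}$.*

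*Proof* Part (i) follows from union bounds.

Let $\lambda,z>0$. Since $(e^y-1-y)/y^2$ is increasing,
$$e^{\lambda\min(v,z)}\le1+\lambda v+v^2(e^{\lambda z}-1-\lambda z)/z^2\qquad(v\in\mathbb R).$$
Choose $\lambda$ with $e^{\lambda z}=1+Kz^2$. Then $Ee^{\lambda\min(X_i,z)}\le e^{KEX_i^2}$. By Markov's inequality and Lemma 2.1, every index set $F$, possibly empty, satisfies
$$P\Big(X_i>x\text{ for all }i\in F,\ \sum_{i\notin F}\min(X_i,z)>Kz\Big)\le g\Big(\frac e{Kz^2}\Big)^K\prod_{i\in F}P(X_i>x).\tag{4}$$

Suppose that $Y_k>x$ and $R_k>z$. Then some $k$-element set $F$ has $X_i>x$ on $F$ and $\sum_{i\notin F}X_i>z$. Either $X_i>z$ for some $i\notin F$, or the event in (4) occurs with $K=1$. Summing over $F$ and using $1+e<4$, we get
$$P(Y_k>x,R_k>z)\le\min\{N(x),\,4gN(x)^kz^{-2}\}.$$
The integral of the right side over $z>0$ is $4\sqrt gN(x)^{(k+1)/2}$. This proves (ii).

If $Y_{k+1}\le z$, then $S_n-T_k\le\sum_i\min(X_i,z)$. With $z_0^2=eg^{1/K}/K$, (4) gives
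$$P(R_k>Kz)\le P(Y_{k+1}>z)+\min\{1,(z_0/z)^{2K}\}.$$
The last term has integral at most $2z_0^q$ against $qz^{q-1}dz$. When $K=k$, it also bounds $P(Y_{k+1}>z)$, by (i) and $k!\ge(k/e)^k$. This proves (iii).

We have $EQ_k\le\sigma_+^2/k$ and
$$E\Pi_k^2\le\sum_{|F|=k}E\prod_{i\in F}(X_i^+)^2\le g\sigma_+^{2k}/k!.$$
Hölder's inequality gives (iv).

For $r\le2$, (v) follows from $EY_k^2\le1/k$. For $r>2$, take $\theta=(r-2)/(2k-2)$ in (iv), and use $Y_k^r\le Q_k^{1-\theta}\Pi_k^{2\theta}$ and $(k-1)!\ge((k-1)/e)^{k-1}$. □

*Remark 2.1* Part (iii) with $k=0$ gives (2) with $A=K^p$ and $B=4(eKg^{1/K})^{p/2}$, for $K\ge p$. Up to constants, this also follows from Lemma 2.2 of Wang et al. (2014) on capping its exponential term at one. The optimal exponents require the finer estimates below.

For an integer $m\ge1$, put $\bar Y=T_m/m$ and $\Delta(y)=y^p-\bar Y^p-p\bar Y^{p-1}(y-\bar Y)\ge0$. The deficit in Jensen's inequality is
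$$D:=m^{p-1}U-T_m^p=m^{p-1}\Big(\sum_{i\le m}\Delta(Y_i)+\sum_{i>m}Y_i^p\Big).\tag{5}$$
Since $S_n^+\le T_m+R_m$,
$$(S_n^+)^p-m^{p-1}U\le-D+C\big(T_m^{p-1}R_m+R_m^p\big).\tag{6}$$

**Lemma 2.3** *If $A=(m+\alpha)^{p-1}$ with $0\le\alpha<1$, then $B_p(A,g)\le C(p,m)\Lambda(A)g^{\theta_m}$.*

*Proof* Constants in this proof may depend on $m$. We have $\Delta(Y_1)\ge\bar Y^{p-2}(Y_1-\bar Y)^2$, $\bar Y\ge Y_1/m$ and $Y_1-\bar Y\ge(Y_1-Y_m)/m$. Thus
$$D\ge m^{-1}Y_1^{p-2}(Y_1-Y_m)^2+\sum_{i>m}Y_i^p.\tag{7}$$
If $Y_m\le Y_1/2$, then $D\ge cT_m^p$. Otherwise $T_m\le2mY_m$. Using Young's inequality in the first case, we obtain from (6)
$$(S_n^+)^p-m^{p-1}U\le-D/2+C\big(Y_m^{p-1}R_m+R_m^p\big).$$

Set
$$x_1=g^{1/(2m)},\qquad w(x)=\min\{1,(x_1/x)^m\},\qquad W=\int_0^\infty x^{p-1}w(x)N(x)\,dx.$$
By Lemma 2.2(i), $P(Y_{m+1}>x)\le w(x)^2N(x)\le w(x)N(x)$. Part (iii), with $K=\max\{p,p/(2\theta_m)\}$, then gives $ER_m^p\le C(W+g^{\theta_m})$. Next write
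$$Y_m^{p-1}=\min(Y_m,x_1)^{p-1}+(p-1)\int_{x_1}^\infty x^{p-2}I(Y_m>x)\,dx.$$
Since $E\min(Y_m,x_1)^p\le x_1^{p-2}=g^{\theta_m}$, Young's inequality and part (ii) give
$$E[Y_m^{p-1}R_m]\le g^{\theta_m}+ER_m^p+4(p-1)W.$$
Also $A-m^{p-1}\ge\alpha$. Hence, for some $K_0=K_0(p,m)\ge1$,
$$E(S_n^+)^p-A\,EU\le-\alpha EU-\tfrac12ED+K_0W+K_0g^{\theta_m}.\tag{8}$$

*Case 1: $m\ge p-2$.* Here $W\le\sup_xx^{p-2}w(x)=g^{\theta_m}$, and the lemma follows.

*Case 2: $m<p-2$.* Now $x^{p-2}w(x)$ is increasing. For $0<\omega\le1$, splitting the integral at $b=x_1\omega^{-1/m}$ gives
$$W\le\omega^{1-2\theta_m}g^{\theta_m}+\omega H(b),\qquad H(b):=\int_b^\infty x^{p-1}N(x)\,dx.\tag{9}$$
If $\alpha>0$, take $\omega=\alpha/K_0$. As $H(b)\le EU$, (8) yields
$$B_p(A,g)\le C\alpha^{1-2\theta_m}g^{\theta_m}.\tag{10}$$
This settles $m=1$.

For $m\ge2$, we can also absorb $H(b)$ into $ED$. Let $\phi(y)=y^{p-2}((y-x_0)^+)^2$, where $x_0>0$. Considering $Y_m\le Y_1/2$ and $Y_m>Y_1/2$ separately, we get
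$$\phi(Y_1)\le C\phi(Y_m)+CY_1^{p-2}(Y_1-Y_m)^2.$$
By (7), there is $K_1=K_1(p,m)\ge1$, independent of $x_0$, such that
$$\sum_i\phi(Y_i)\le K_1\big(D+\phi(Y_m)\big).\tag{11}$$
Choose $x_0=(2K_1g)^{1/(2m-2)}$. For $x>x_0$, Lemma 2.2(i) gives $P(Y_m>x)\le N(x)/(2K_1)$. Therefore
$$K_1E\phi(Y_m)\le\frac12\int_0^\infty\phi'(x)N(x)\,dx=\frac12E\sum_i\phi(Y_i)<\infty.$$
It follows from (11) that $\int_0^\infty\phi'(x)N(x)\,dx\le2K_1ED$. Since $\phi'(x)\ge x^{p-1}$ for $x\ge2x_0$, we have $H(2x_0)\le2K_1ED$.

Take $\omega=\varepsilon\tau_m$ in (9), so that $b=\varepsilon^{-1/m}g^{1/(2m-2)}$. For a sufficiently small $\varepsilon=\varepsilon(p,m)$, we have $b\ge2x_0$ and $K_0\omega H(b)\le ED/2$. Then (8) gives
$$B_p(A,g)\le C\tau_m^{1-2\theta_m}g^{\theta_m}.$$
The smaller of this bound and (10) is at most $C\Lambda(A)g^{\theta_m}$. □

The next lemma gives the dependence on $m$. For $g>1$, put
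$$J_m=1+m^2/L,\qquad \Phi_m=m^{p/2-1}J_m.$$

**Lemma 2.4** *If $m$ is an integer and $2p\le m\le L+1$, then $B_p(m^{p-1},g)\le C\Phi_mg^{\theta_m}$.*

*Proof* Let $h=\lfloor m/(2p)\rfloor$ and $j=m+1-h$. Then $m/(4p)\le h\le m/4$ and $2\theta_mh\le1/2$.

If $Y_j\le\bar Y/2$, then each of the $h$ terms $\Delta(Y_j),\ldots,\Delta(Y_m)$ is at least $c\bar Y^p$, so (5) gives $D\ge cT_m^p$. Otherwise $T_m\le2mY_j$. By (6) and Young's inequality,
$$(S_n^+)^p-m^{p-1}U\le C\big(m^{p-1}Y_j^{p-1}R_m+R_m^p\big).\tag{12}$$
Put $\ell=\lfloor L\rfloor+1\ge m$. Then, using Lemma 2.2(iii),
$$R_m\le\sum_{k=m+1}^\ell Y_k+R_\ell,\qquad \|R_\ell\|_{2p-1}\le C\sqrt L.\tag{13}$$

Write $V=m^{-p/2}g^{\theta_m}$, $\beta=1/(2p-1)$, and $\rho_k=g^{\theta_{k-1}-\theta_m}\le1$ for $k>m$. Lemma 2.2(v) gives $EY_k^p\le CV\rho_k$. Since $Q_{m+1}\ge Y_j^2/2$ and $\Pi_{m+1}\ge Y_j^jY_{m+1}^h$,
$$2Q_{m+1}^{1-\theta_m}\Pi_{m+1}^{2\theta_m}\ge Y_j^{p-2\theta_mh}Y_{m+1}^{2\theta_mh}\ge Y_j^{p-1/2}Y_k^{1/2}\qquad(k>m).$$
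By Lemma 2.2(iv), the last expression has expectation at most $CV$. Hölder's inequality now gives
$$E[Y_j^{p-1}Y_k]\le\big(E[Y_j^{p-1/2}Y_k^{1/2}]\big)^{1-\beta}(EY_k^p)^\beta\le CV\rho_k^\beta.\tag{14}$$

For $k=m+1+i$, we have $\rho_k^\beta=\exp\{-cLi/(m(m+i))\}$ with $c=\beta(p-2)/2$. The terms with $0\le i\le m$ sum to at most $CJ_m$, by comparison with a geometric series. The other terms with $k\le\ell$ sum to at most $\ell e^{-cL/(2m)}\le Cm^2/L$. Hence
$$\sum_{k=m+1}^\ell\rho_k^{1/p}\le\sum_{k=m+1}^\ell\rho_k^\beta\le CJ_m.\tag{15}$$
As $J_m\le3m$, Minkowski's inequality and (13) yield
$$ER_m^p\le C(J_m^pV+L^{p/2})\le C(m^{p-1}J_mV+L^{p/2}).$$

The condition $2\theta_mh\le1/2$ also implies $(p-5/2)^+/(2j-2)\le\theta_m$. So Lemma 2.2(v) gives
$$E[Y_j^{p-1}R_\ell]\le(EY_j^{p-1/2})^{1-\beta}\|R_\ell\|_{2p-1}\le Cm^{-(p-1)/2}g^{(1-\beta)\theta_m}\sqrt L.$$
Combining these bounds with (12)–(15), we obtain
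$$E(S_n^+)^p-m^{p-1}EU\le C\Big(\Phi_mg^{\theta_m}+L^{p/2}+m^{(p-1)/2}\sqrt L\,g^{(1-\beta)\theta_m}\Big).$$
Let $y=L/m$, so that $\Phi_m\ge m^{p/2}/y$. The ratios of the last two terms to the first are at most
$$y^{p/2+1}e^{-(p-2)y/2}\quad\text{and}\quad y^{3/2}e^{-\beta(p-2)y/2}.$$
Both are bounded on $(0,\infty)$. □

The exact constant rests on a numerical inequality. Closely related inequalities between means appear in Wu (2005), Cîrtoaje (2007) and Wen et al. (2009), and the reduction to equal variables below is in the spirit of Cîrtoaje's method. We prove the form that we need.

**Lemma 2.5** *Let $m\ge p-2$ be an integer, $k=m+1$, and let $y_1,\ldots,y_k\ge0$ have arithmetic mean $\bar y>0$. Then*
$$\Big(\sum_iy_i\Big)^p\le m^{p-1}\sum_iy_i^p+k(k^{p-1}-m^{p-1})\,\bar y^{\,p-k}\prod_iy_i.$$

*Proof* Assume $\bar y=1$. Put $\rho=k/m$, $\mu=k(\rho^{p-1}-1)$ and $\Pi=\prod y_i$. We must show that
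$$F:=\sum_iy_i^p+\mu\Pi\ge k\rho^{p-1}.$$
Equality holds at $(1,\ldots,1)$. On the boundary of the simplex, the inequality follows from Jensen's inequality.

Consider an interior minimizer other than $(1,\ldots,1)$. With $\Pi$ fixed at its value there, the strictly convex function $\chi(y)=py^{p-1}+\mu\Pi/y$ takes the same value at all coordinates. So the coordinates take exactly two values $a<b$, and $\chi'(a)<0$. If two coordinates equalled $a$, replacing them by $a\pm\varepsilon$ would change $F$ by $\varepsilon^2\chi'(a)+o(\varepsilon^2)<0$. It therefore suffices to consider
$$f(b)=a^p+mb^p+\mu ab^m,\qquad a=k-mb,\quad 1\le b\le\rho.$$
Differentiation gives
$$f'(b)=m(b-a)b^{m-1}(\psi(b)-\mu),\qquad \psi(b)=\frac{p(b^{p-1}-a^{p-1})}{(b-a)b^{m-1}}.$$

We claim that $\psi$ is nonincreasing. If $p\le3$, write
$$\psi(b)=p(p-1)b^{1-m}\int_0^1(a+t(b-a))^{p-2}dt.$$
The integral is concave in $b$, and its derivative at $b=1$ is $(p-2)(1-m)/2\le0$.

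If $p>3$, put $z=a/b$, which decreases in $b$, and write
$$\psi(b)=p\,b^{p-2-m}\,(a+b)\,\frac{1-z^{p-1}}{1-z^2}.$$
Each factor is nonincreasing in $b$; for the last one, use the convexity of $v^{(p-1)/2}$.

The claim follows. Hence $f$ attains its minimum at an endpoint, and $f(1)=f(\rho)=k\rho^{p-1}$. □

## 3 Optimality of the Rosenthal type inequality for WOD random variables

In this section $g\ge8$, so that $L>2$.

### 3.1 Three examples

For a discrete random vector, call its probability mass function divided by the product of its marginal mass functions the *mass ratio*. If this ratio is at most $g$, summation over orthants shows that the vector is $g$-WOD. Below, $\eta$ is a uniform random sign independent of everything else.

*Example 3.1 (simultaneous equal jumps)* Let $n\ge k\ge2$ and $0<u<k$. With probability $u/k$, let $\xi\in\{0,1\}^n$ be the indicator of a uniformly chosen $k$-element set. Otherwise let $\xi=0$. Then $P(\xi_i=1)=u/n$. As $n\to\infty$, the mass ratios at the origin and at the other atoms tend, respectively, to
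$$(1-u/k)e^u\quad\text{and}\quad(k-1)!\,e^uu^{1-k}.\tag{16}$$
For the mean zero vector $X=\eta\xi$, the second ratio is multiplied by $2^{k-1}$.

Suppose that $k\le1+L/2$, and take $u=3kg^{-1/(k-1)}$. Then $u<k/2\le k-1$. Since $(k-1)!\le(k/2)^{k-1}$, the two limits for $X$ are at most $\sqrt g$ and $(e/3)^{k-1}g$. Thus $X$ is $g$-WOD for large $n$. It has $M_{2,n}=M_{p,n}=u$ and $E|S_n|^p=k^{p-1}u$. Hence
$$B_p(A,g)\ge(k^{p-1}-A)(3k)^{1-p/2}g^{\theta_{k-1}},\qquad 2\le k\le1+L/2.\tag{17}$$

*Example 3.2 (conditioned signs)* Let $Z$ be standard normal, and define $b$ by $P(|Z|\ge b)=2/g$. Then $b\ge c\sqrt L$. Condition $n$ independent uniform signs on $|S_n|\ge b\sqrt n$. By symmetry the marginals are unchanged, and by the central limit theorem the mass ratio is at most $g$ for large $n$. So $B_p(A,g)\ge b^p-An^{1-p/2}$. Letting $n\to\infty$, we get
$$B_p(A,g)\ge cL^{p/2}\qquad\text{for every }A.\tag{18}$$

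*Example 3.3 (equal jumps with one smaller jump)* Let $A=(m+\alpha)^{p-1}$ with $1\le m<p-2$ and $0\le\alpha<1$. Put
$$a=A-m^{p-1},\qquad \delta_0=(m+1)a+4\tau_m\le C(\alpha+\tau_m).$$
Suppose that $\delta_0\le1$. Take $\delta\in[\delta_0,1]$ with $\delta>0$, and set
$$v=2(g\delta^{2m-2})^{-1/m}\le\tfrac12,\qquad u=\delta^2v=2(\delta^2/g)^{1/m}.$$
Choose events $G\subset G'$ with probabilities $u$ and $v$. With $n=m+1$, define
$$X_1=\cdots=X_m=\eta I(G),\qquad X_{m+1}=\delta\eta I(G').$$
The mass ratio at $\pm(1,\ldots,1,\delta)$ is $2^m/(u^{m-1}v)=g$. At the other atoms it is at most $(1-u)^{-m}\le2^m\le g$.

We have $M_{2,n}=(m+1)u$. Since $p>3$,
$$\begin{aligned}E|S_n|^p-AM_{p,n}&\ge u\big[(m+\delta)^p-(m^{p-1}+a)(m+\delta^{p-2})\big]\\&\ge u\big[(p-1)m^{p-1}\delta-(m+1)a\big]\ge u\delta.\end{aligned}$$
Thus $B_p(A,g)\ge c\delta^{1-2\theta_m}g^{\theta_m}$. Take $\delta=\delta_0$, or let $\delta\downarrow0$ if $\delta_0=0$. This gives
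$$B_p(A,g)\ge c\Lambda(A)g^{\theta_m}\qquad\text{if }m<p-2\text{ and }\delta_0\le1.\tag{19}$$

### 3.2 Main results

**Theorem 3.1** *Let $p>2$, $g\ge8$ and $L=\ln g$. Write $A=(m+\alpha)^{p-1}$, where $m\ge1$ is an integer and $0\le\alpha<1$. If $A\le L^{p-1}$, then*
$$B_p(A,g)\asymp m^{p/2-1}\Big(1+\frac{m^2}L\Big)\Big[(1-\alpha)\Lambda(A)g^{\theta_m}+g^{\kappa_{m+1}}\Big].\tag{20}$$
*If $A>L^{p-1}$, then $B_p(A,g)\asymp L^{p/2}$. The constants depend only on $p$. Both sides of (20) are infinite exactly when $A=1$ and $p>3$.*

*Proof* *Upper bounds.* Use Lemma 2.3 for $m<2p$, and Lemma 2.4 with monotonicity in $A$ for $m\ge2p$. This gives
$$B_p(A,g)\le C\Phi_m\Lambda(A)g^{\theta_m},\qquad m\le L+1.\tag{21}$$
In particular, by (3),
$$B_p(m^{p-1},g)\le C\Phi_mg^{\kappa_m},\qquad m\le L+1.\tag{22}$$

If $\alpha\le1/2$, (21) gives the upper bound in (20). If $\alpha>1/2$, write $A$ as a convex combination of $(m+\frac12)^{p-1}$ and $(m+1)^{p-1}$. The first point has weight at most $2^{p-1}(1-\alpha)$, and the value of $\Lambda$ there is at most $C\Lambda(A)$. Convexity of $B_p(\cdot,g)$, (21) and (22) give the upper bound.

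If $A>L^{p-1}$, use monotonicity and (22) with $\lfloor L\rfloor\ge2$ in place of $m$. The resulting bound is $CL^{p/2}$.

*Lower bounds.* For $A>L^{p-1}$, use (18). For the remaining range, we first show that
$$B_p(A,g)\ge c(1-\alpha)\Lambda(A)m^{p/2-1}g^{\theta_m},\qquad m\le L+1.\tag{23}$$
If $m<p-2$ and $\delta_0\le1$, this follows from (19). In every other case $\Lambda(A)\le C$. Then (23) follows from (17) with $k=m+1$ when $m\le L/2$, and from (18) when $m>L/2$.

Now let $A\le L^{p-1}$. Apply (23) at $A$ and at $(m+1)^{p-1}$, and use (3) and monotonicity. This proves the lower bound in (20) without the factor $1+m^2/L$. That factor is bounded if $m^2<L$ or $m<p-2$.

It remains to treat $m^2\ge L$ and $m\ge p-2$. The square bracket in (20) is then at most $2g^{\theta_m}$, so it suffices to prove $B_p(A,g)\ge c\Phi_mg^{\theta_m}$. If $m>L/4$, this follows from (18). Otherwise put $i=\lceil m^2/L\rceil\le m$ and $k=m+1+i\le1+L/2$. Then
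$$k^{p-1}-A\ge im^{p-2},\qquad (\theta_m-\theta_{k-1})L=\frac{(p-2)Li}{2m(m+i)}\le p-2.$$
So (17) gives the required bound. □

**Theorem 3.2** *Let $p>2$, let $m\ge p-2$ be an integer, and fix $m^{p-1}<A<(m+1)^{p-1}$. Then*
$$\lim_{g\to\infty}\frac{B_p(A,g)}{(g/m!)^{\theta_m}}=(m+1)^{p-1}-A.$$

*Proof* Put $k=m+1$ and $\theta=\theta_m\le1/2$, and use the notation of Section 2. If $\bar y=T_k/k>0$, then $\Pi_k/\bar y^k\le1$ and $\bar y^2\le Q_k$. Hence
$$\bar y^{\,p-k}\Pi_k\le\bar y^{\,p}(\Pi_k/\bar y^k)^{2\theta}=\bar y^{\,2-2\theta}\Pi_k^{2\theta}\le Q_k^{1-\theta}\Pi_k^{2\theta}.$$
Lemmas 2.5 and 2.2(iv) now show that
$$ET_k^p\le A'\,EU+(k^{p-1}-A')(g/m!)^\theta\sigma_+^p\tag{24}$$
for $A'=m^{p-1}$. Jensen's inequality gives (24) for $A'=k^{p-1}$, so it holds for every $A'$ between these values.

By Lemma 2.2(iii) with $K=\max\{p,p/(2\theta_k)\}$, together with (v), we have $ER_k^p\le C(p,m)g^{\theta_k}$. For small $\varepsilon>0$, use
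$$(S_n^+)^p\le(1+\varepsilon)T_k^p+C(p,\varepsilon)R_k^p$$
and take $A'=A/(1+\varepsilon)$ in (24). Add the same estimate for the $-X_i$. Since $\sigma_+^p+\sigma_-^p\le1$,
$$B_p(A,g)\le\big((1+\varepsilon)k^{p-1}-A\big)(g/m!)^\theta+C(p,m,\varepsilon)g^{\theta_k}.$$
As $\theta_k<\theta$, the upper limit is at most $k^{p-1}-A$.

For the lower limit, take $\xi$ from Example 3.1 with $u=((1+\varepsilon)m!/g)^{1/m}$, and put $X_i=\xi_i-u/n$. For large $g$, both limits in (16) are below $g$, so these mean zero variables are $g$-WOD for large $n$. As $n\to\infty$, both $M_{2,n}$ and $M_{p,n}$ tend to $u$, while $E|S_n|^p\ge(u/k)(k-u)^p$. Thus
$$B_p(A,g)\ge\big((k-u)^p/k-A\big)u^{1-p/2}.$$
Let $g\to\infty$ and then $\varepsilon\downarrow0$. □

Theorem 3.1 and (3) give the staircase described in the introduction.

**Corollary 3.1** *Fix $p>2$ and $A\ge1$. As $g\to\infty$, with constants depending on $p$ and $A$,*
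$$B_p(A,g)\asymp\begin{cases}g^{\theta_m},&m^{p-1}<A<(m+1)^{p-1},\\ g^{\kappa_m},&A=m^{p-1},\end{cases}\qquad m=1,2,\ldots.$$
*For $2\le m<p-2$, we have $\theta_m<\kappa_m<\theta_{m-1}$.*

**Corollary 3.2** *Let $m\ge1$ be the integer with $2m<p\le2m+2$. There is a finite $C_2(p)$ for which (1) holds for all $g\ge1$ and all mean zero $g$-WOD families if and only if*
$$C_1(p)\ge m^{p-1}\quad\text{when }p\le2m+1,\qquad C_1(p)>m^{p-1}\quad\text{when }p>2m+1.$$

*Proof* By monotonicity in $g$, the requirement is $B_p(C_1(p),g)=O(g)$. We have $\theta_m\le1$, and $\theta_{m-1}>1$ if $m\ge2$. Also $\kappa_m\le1$ exactly when $p\le2m+1$. Apply Corollary 3.1, recalling that $B_p(A,g)=\infty$ for $A<1$. □

**Corollary 3.3** *Let $p>2$, $A=A(g)\ge1$ and $g\to\infty$. Then*

(i) *$B_p(A,g)=g^{o(1)}$ if and only if $A\to\infty$;*

(ii) *$B_p(A,g)=O((\ln g)^{p/2})$ if and only if $\liminf A/(\ln g)^{p-1}>0$.*

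*Proof* Part (i) follows from Corollary 3.1, monotonicity and (18). For (ii), let $2^{p-1}\le A\le L^{p-1}$ and $y=L/m\ge1$. By (20) and (22),
$$cy^{-p/2-1}e^{(p-2)y/4}\le B_p(A,g)/L^{p/2}\le Ce^{(p-2)y}.$$
So this ratio is bounded exactly when $y$ is bounded. It tends to infinity for $A<2^{p-1}$, and it is bounded for $A>L^{p-1}$. □

*Remark 3.1* For independent mean zero variables, (2) holds with $A=1$ when $2<p\le3$ (Pinelis 2015, Theorem 1.5). It also holds with $A=1$ and $B=3$ when $p=4$, by expanding $ES_n^4$. For WOD variables, Example 3.3 rules out $A=1$ for every $p>3$, already with two summands and $g=8$.

*Remark 3.2* At the jump points, and on the steps with $m<p-2$, we determine the order of $B_p(A,g)$ but not its leading constant.

## 4 Complete convergence for row-wise WOD arrays

Extending a theorem of Kruglov et al. (2006), Wang et al. (2014, Theorem 3.2) proved the following.

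**Theorem 4.1** *Let $\{X_{ni},1\le i\le k_n,n\ge1\}$ be a mean zero row-wise WOD array with coefficients $g(\cdot)$, and let $b_n\ge0$. Assume that*

(i) *$\sum_nb_n\sum_iP(|X_{ni}|>\varepsilon)<\infty$ for all $\varepsilon>0$;*

(ii) *$\sum_nb_n\,g(k_n)\big(\sum_iE|X_{ni}|^t\big)^J<\infty$ for some $J\ge1$ and $0<t\le2$.*

*Then $\sum_nb_nP(|\sum_iX_{ni}|>\varepsilon)<\infty$ for all $\varepsilon>0$.*

Example 3.1 shows how far the factor $g(k_n)$ can be reduced.

**Theorem 4.2** *Let $\varphi:[1,\infty)\to[1,\infty)$. Theorem 4.1 remains true with $\varphi(g(k_n))$ in place of $g(k_n)$ in (ii) if and only if*
$$\liminf_{x\to\infty}\frac{\ln\varphi(x)}{\ln x}>0.\tag{25}$$

*Proof* Under (25), there is $0<\gamma\le1$ such that $x^\gamma/\varphi(x)$ is bounded on $[1,\infty)$. Put
$$d_n=g(k_n)\Big(\sum_iE|X_{ni}|^t\Big)^{J/\gamma}.$$
The modified condition (ii) gives $\sum_nb_nd_n^\gamma<\infty$. Hence $\sum_{d_n>1}b_n<\infty$ and $\sum_{d_n\le1}b_nd_n<\infty$. The conclusion follows from Theorem 4.1 with weights $b_nI(d_n\le1)$ and exponent $J/\gamma$.

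If (25) fails, choose $g_n\ge e^{3n^2}$ with $\varphi(g_n)\le g_n^{1/n}$. Take the vector $\eta\xi$ used for (17), with $g=g_n$ and $k=n+1$, and divide it by $n+1$. Let row $n$ consist of $k_{n-1}$ zeros followed by this vector, where $k_0=0$ and $k_n$ is the length of row $n$. The array is row-wise WOD with $g(j)=g_n$ for $k_{n-1}<j\le k_n$.

Condition (i) holds for any weights, since $|X_{ni}|\le1/(n+1)$. With $v_n=3g_n^{-1/n}\le3e^{-3n}$, we have
$$P\Big(\Big|\sum_iX_{ni}\Big|=1\Big)=v_n,\qquad\sum_iEX_{ni}^2\le v_n,\qquad\varphi(g(k_n))\le3/v_n.$$
Take $b_n=1/v_n$, $t=2$ and $J=3$. The modified series in (ii) is at most $3\sum_nv_n<\infty$. However, for $\varepsilon=1/2$ every term of the series in the conclusion equals one. □
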